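# Shape of the Target and Compactness of the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a necessary and sufficient condition for the forward operator of the systematic scan Gibbs sampler to be compact when the target is log-concave, with any number of finite-dimensional components. The condition involves no integration and is the same for every visiting order. For the uniform distribution on a convex body it reduces to a property of the normals at boundary points. The stronger Hilbert–Schmidt condition of Liu, Wong and Kong behaves differently. For scalar components, we characterize the polytopes that satisfy it, show that it can depend on the order, and prove that it holds for all smooth convex bodies only in dimensions up to three. It also fails for Murray's data, for which it had been asserted.

*Keywords:* COMPACT OPERATOR; CONVEX BODY; ESSENTIAL SPECTRUM; FORWARD OPERATOR; GIBBS SAMPLER; LOG-CONCAVITY

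## 1. INTRODUCTION

Liu et al. (1995) derived geometric convergence of the Gibbs sampler, for systematic and random scans, from irreducibility and compactness of the systematic scan operator. They obtained compactness from their condition (b), which says that the operator is Hilbert–Schmidt. They remarked that this condition is hard to interpret, and that it restricts the shape of the support, ruling out horns. This paper asks which shapes are admitted. For compactness we answer the question for all log-concave targets: the operator fails to be compact exactly when there are points, arbitrarily near the boundary or infinity, that remain central in every full conditional distribution. For condition (b) itself we answer it for polytopes, and we find the dimensions in which smoothness of a convex region is enough.

Compactness makes the non-zero spectrum discrete. It underlies the eigenvalue comparisons of Khare and Hobert (2011) and the spectral gap estimates of Qin et al. (2019), and is usually verified for two components, model by model, by bounding a trace integral. The general results that we know of concern the spectral gap instead. Its existence does not depend on the scan (Chlebicka et al., 2025), and it has been bounded for well-conditioned log-concave targets (Ascolani et al., 2024) and for convex bodies (Kook and Vempala, 2026). These results do not decide compactness. The closest geometric antecedent is the 'weakly incoming' condition that Diaconis et al. (2012) imposed on a polytope to study a Metropolis chain with small steps. Our criterion agrees with it for polytopes with scalar components. Our method adapts two ideas from convex geometry: Macbeath's (1952) regions, and the cross-ratio distance used for hit-and-run by Lovász (1999).

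Section 2 introduces a measure of asymmetry and four lemmas. The criterion is proved in Section 3. Section 4 treats convex regions and condition (b). Section 5 considers truncated Gaussian distributions, logistic regression, horns and Murray's data.

## 2. DEFINITIONS AND BASICS

Let $x=\{x(1),\dots,x(d)\}\in\mathbb R^m$, where $d\ge2$ and $x(i)\in\mathbb R^{m_i}$. Let $E_i$ be the subspace of vectors that vanish outside component $i$. For a target density $\pi$, write $A_i=E(\,\cdot\mid X^{[-i]})$, an orthogonal projection on $L^2(\pi)$. The forward operators of the systematic and random scans are

$$F_s=A_1A_2\cdots A_d,\qquad F_r=\sum_i\alpha_iA_i,$$

where $\alpha_i>0$ and $\sum\alpha_i=1$. Other visiting orders are obtained by relabelling. Keeping the constant functions in the space affects nothing below.

A sweep from $x$ to $y$ passes through $z_0=x,z_1,\dots,z_d=y$, where $z_i=\{y(1),\dots,y(i),x(i+1),\dots,x(d)\}$. Its transition density is $K(y\mid x)=\prod_i\pi\{y(i)\mid z_i^{[-i]}\}$, and condition (b) is

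$$\|F_s\|_{\rm HS}^2=\iint K^2(y\mid x)\frac{\pi(x)}{\pi(y)}\,dx\,dy<\infty. \tag{1}$$

The essential norm $\|T\|_e$ is the distance from $T$ to the compact operators, and the essential spectral radius is $r_e(T)=\lim\|T^k\|_e^{1/k}$.

Unless stated otherwise, $\pi\propto e^{-U}$ with $U:\mathbb R^m\to(-\infty,\infty]$ convex and lower semicontinuous. The sublevel sets of $U$ are then compact, and $U$ is locally Lipschitz on the interior $\Omega$ of the support.

**Definition 1.** For $x\in\Omega$ let

$$p_x(v)=\inf\{s>0:U(x+v/s)\le U(x)+1\}.$$

The *asymmetry* at $x$ is $a(x)=\max_i a_i(x)$, where

$$a_i(x)=\max_{0\ne v\in E_i}p_x(v)/p_x(-v).$$

For a unit vector $v$, $1/p_x(v)$ is the distance that can be travelled from $x$ before the density falls below $\pi(x)/e$. Thus $a_i$ compares the room available in opposite directions within component $i$. The function $p_x$ is the gauge of a convex body, so it is subadditive and positive away from 0. Convexity of $U$ along a line gives

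$$U(x)-U(x+v)\le p_x(-v), \tag{2}$$

$$p_x(v)\le\max\{1,\,U(x+v)-U(x)\}. \tag{3}$$

For $M\ge1$, call $x,y\in\Omega$ *$M$-close* if $p_x(x-y)\le M$ and $p_y(y-x)\le M$.

**Lemma 1.**

(i) If $x$ and $y$ are $M$-close, then $|U(x)-U(y)|\le M$ and $p_x/(4M)\le p_y\le4Mp_x$. Hence $a_j(y)\le16M^2a_j(x)$ for every $j$.

(ii) If $y-x\in E_i$ and $a_i(x),a_i(y)\le M$, then $x$ and $y$ are $M^2$-close.

**Proof.** (i) The first bound follows from (2). Put $w=y+(y-x)/M$ and $\lambda=1/(M+1)$. Then $U(w)\le U(y)+1$ and $y=(1-\lambda)w+\lambda x$. If $p_x(v)\le1$,

$$U(y+\lambda v)\le(1-\lambda)U(w)+\lambda U(x+v)\le U(y)+1+\lambda M\le U(y)+2.$$

By (3), $p_y(v)\le2/\lambda\le4M$. The reverse comparison follows by symmetry.

(ii) Suppose that $U(y)\le U(x)$. Then $p_x(y-x)\le1$, so $p_x(x-y)\le M$. By (2), $U(x)-U(y)\le M$. By (3), $p_y(x-y)\le M$, and so $p_y(y-x)\le M^2$. ∎

**Lemma 2.** There is a constant $C$, depending only on $m$, such that for $0<\eta<1/2$

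$$P\{a_i(X)>C\eta^{-2}\mid X^{[-i]}\}\le\eta\quad\text{almost surely}.$$

**Proof.** Restrict $U$ to a translate of $E_i$ that meets $\Omega$, and identify this with $\mathbb R^k$, $k=m_i$. The function $a_i$ depends only on the restriction. It is unchanged by adding a constant to $U$ and by affine changes of coordinates. We may therefore assume that $\min U=U(z_*)=0$. Write $S_t=\{U\le t\}$. By John's (1948) theorem we may also assume that $B\subset S_1\subset kB$, where $B$ is the unit ball. Convexity gives $S_t\subset z_*+t(S_1-z_*)\subset2ktB$ for $t\ge1$.

Let $0<\theta<1$, $t\ge1$ and $x\in G=(1-\theta)S_t$. Then $x+\theta B\subset S_t$, so (3) gives $p_x(v)\le t|v|/\theta$. Also $\{U\le U(x)+1\}\subset S_{t+1}\subset4ktB$, so $p_x(v)\ge|v|/(6kt)$. Thus $a_i\le6kt^2/\theta$ on $G$.

Since $U\{(1-\theta)z\}\le U(z)+\theta$, a change of variable gives $P(G)\ge(1-\theta)^ke^{-\theta}P(S_t)$. Since $U\{(z+z_*)/2\}\le U(z)/2$, we have $\int e^{-U/2}\le2^k\int e^{-U}$, and so $P(U>t)\le2^ke^{-t/2}$. Hence

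$$1-P(G)\le(k+1)\theta+2^ke^{-t/2}.$$

Take $\theta=\eta/(2k+2)$ and $t=2\log(2^{k+1}/\eta)$. ∎

The last lemma does not require log-concavity.

**Lemma 3.** Suppose that $0<\pi(V_n)\to0$ and $A_i1_{V_n}\ge c1_{V_n}$ for all $i$ and $n$, with $c>0$. Then $r_e(F_s)\ge c^d$ for every visiting order.

**Proof.** The unit vectors $f_n=1_{V_n}/\sqrt{\pi(V_n)}$ tend weakly to 0, and $\langle F_s^kf_n,f_n\rangle\ge c^{dk}$. Hence $\|F_s^k\|_e\ge c^{dk}$. ∎

## 3. LOG-CONCAVE TARGETS

Our condition on the shape of the target is the following.

(S) For every $M$, the set $\{x\in\Omega:a(x)\le M\}$ lies in a compact subset of $\Omega$.

### 3.1. Comments on the Condition

(i) Let $\Delta(x)$ be the largest decrease in $U$ obtainable by changing one component of $x$. By (2), $a(x)\ge\Delta(x)$. So, when $\Omega=\mathbb R^m$, condition (S) holds if $\Delta(x)\to\infty$ as $|x|\to\infty$. This is the case if $\nabla U$ is Lipschitz and $|\nabla U|\to\infty$.

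(ii) Condition (S) is equivalent to the finiteness, for every $M$, of

$$R(M)=1+\sup\Big\{|x|+\max_{|v|=1}p_x(v):a(x)\le M\Big\},$$

where an empty supremum is 0. One direction holds because $U$ is locally Lipschitz. For the other, the support contains the ball of radius $1/R(M)$ about each such $x$.

(iii) Multiplying $\pi$ by a function bounded away from 0 and $\infty$ changes $K$ by a factor with the same property. This preserves compactness, because a positivity-preserving operator on $L^2$ that is dominated by a compact one is compact (Dodds and Fremlin, 1979). Theorem 1 therefore also decides compactness for such perturbations of log-concave targets.

### 3.2. Compactness Result

**Theorem 1.** For a log-concave target the following are equivalent:

(i) $F_s$ is compact for every visiting order;

(ii) $r_e(F_s)=0$ for some visiting order;

(iii) condition (S) holds.

In particular, if any power of any systematic scan is compact, then every systematic scan is compact.

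**Proof.** Clearly (i) implies (ii).

*(iii) implies (i).* Fix $\eta$, take $M=C\eta^{-2}\ge1$ from lemma 2, and let $\chi_i$ be the indicator of $\{a_i\le M\}$. The conditional Cauchy–Schwarz inequality gives $\|A_i(1-\chi_i)\|\le\sqrt\eta$, and the adjoint has the same norm. Therefore

$$F_\eta=(\chi_1A_1\chi_1)\cdots(\chi_dA_d\chi_d)\quad\text{satisfies}\quad\|F_s-F_\eta\|\le2d\sqrt\eta. \tag{4}$$

The kernel $K_\eta$ of $F_\eta$ is $K$ restricted to sweeps with $a_i(z_{i-1}),a_i(z_i)\le M$ for all $i$. By lemma 1(ii), consecutive points of such a sweep are $M^2$-close. Lemma 1(i) then carries the bound on each $a_i$ along the whole sweep:

$$a(z_j)\le M'=(16M^4)^dM,\qquad j=0,\dots,d.$$

Now $\pi(x)K(y\mid x)=\pi(y)K^*(x\mid y)$, where $K^*(x\mid y)=\prod_i\pi\{x(i)\mid z_{i-1}^{[-i]}\}$. Write $R=R(M')$. On the ball of radius $1/R$ about $z_{i-1}$ the density is at least $\pi(z_{i-1})/e$. So the $i$th factor of $K^*$ is at most a constant times $R^{m_i}$. Since also $|x|\le R$,

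$$\|F_\eta\|_{\rm HS}^2=\iint K_\eta(y\mid x)K^*(x\mid y)\,dx\,dy\le C'R(M')^{2m}<\infty, \tag{5}$$

where $C'$ depends only on $m$. By (4), $F_s$ is a norm limit of compact operators. The argument applies to any order.

*(ii) implies (iii).* Suppose that $a(x)\le M$. Put

$$W_i=\{v\in E_i:p_x(v)\le1\},\qquad V(x)=x+(2dM)^{-1}(W_1+\dots+W_d).$$

For $z\in V(x)$ we have $p_x\{\pm(z-x)\}\le1/2$. Hence $z\in\Omega$ and, by convexity and (2), $|U(z)-U(x)|\le1/2$. Also $U(2z-x)\le U(x)+1\le U(z)+2$, so $x$ and $z$ are 2-close by (3). Thus $p_z\ge p_x/8$ and $a(z)\le64M$.

Let $v\in E_i$. Using (3) when $p_z(v)>1$, and (2) otherwise, we obtain

$$U(z+v)-U(z)\ge p_z(v)-1-64M.$$

Consequently

$$\int_{E_i}\frac{\pi(z+v)}{\pi(z)}\,dv\le e^{1+64M}\int_{E_i}e^{-p_x(v)/8}\,dv=e^{1+64M}\,8^{m_i}\,m_i!\,\mathrm{vol}(W_i).$$

The section of $V(x)$ through $z$ parallel to $E_i$ has volume $(2dM)^{-m_i}\mathrm{vol}(W_i)$, and the density on it is at least $\pi(z)/e$. Hence $A_i1_{V(x)}\ge c1_{V(x)}$, with $c>0$ depending only on $M$ and $m$.

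If (S) fails, there are points $x_n$ with $a(x_n)\le M$ that leave every compact subset of $\Omega$. The sets $V(x_n)$ do the same. Otherwise lemma 1(i) would bound $U(x_n)$ and $\max_{|v|=1}p_{x_n}(v)$ along a subsequence, confining it to a compact subset of $\Omega$. Thus $\pi\{V(x_n)\}\to0$, and lemma 3 contradicts (ii). ∎

For many targets there is a dichotomy. Call $U$ *semialgebraic* if its epigraph is a finite Boolean combination of sets defined by polynomial inequalities.

**Corollary 1.** Let $U$ be convex and semialgebraic. Either $r_e(F_s)>0$ for every order, or for every order the singular values satisfy $s_n(F_s)=O(n^{-\kappa})$ for some $\kappa>0$. In the second case some power of $F_s$ satisfies condition (b).

**Proof.** Assume (S). The function $R$ is finite and semialgebraic, so it grows at most polynomially (Bochnak et al., 1998, section 2.6). By (4) and (5),

$$s_n(F_s)\le2d\sqrt\eta+C_1\eta^{-C_2}n^{-1/2}.$$

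Take $\eta$ to be a small negative power of $n$. Then $F_s$ belongs to a Schatten class, and Hölder's inequality for these classes makes a high power Hilbert–Schmidt. ∎

Liu et al. (1995) noted that the random scan need not be compact. Under (S) its essential spectral radius can be found exactly.

**Corollary 2.** For a log-concave target satisfying (S), $r_e(F_r)=1-\min_i\alpha_i$.

**Proof.** We use the telescoping argument of O'Donnell and Venkateswaran (2022), whose bearing on Gibbs spectral gaps is noted by Kwon (2026). For a real unit vector $f$, put $f_0=f$ and $f_i=A_if_{i-1}$. Since $\sum\|f_{i-1}-f_i\|^2\le1$,

$$1-\langle F_sf,f\rangle=\sum_i\langle(I-A_i)f,\,f_{i-1}-f_i\rangle\le\Big\{\sum_i\|(I-A_i)f\|^2\Big\}^{1/2}.$$

Along unit vectors tending weakly to 0 the left-hand side tends to 1, so $\limsup\langle F_rf,f\rangle\le1-\min\alpha_i$. As $F_r$ is self-adjoint and non-negative, Weyl's criterion gives the upper bound. Conversely, $\langle F_rf,f\rangle\ge(1-\alpha_i)\|f\|^2$ on the infinite-dimensional space of functions of $x(i)$. ∎

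**Remark 1.** Without log-concavity, compactness can depend on the order. Take disjoint intervals $I_n,I_n'\subset[0,1]$, $n\ge1$, with $|I_n|=|I_n'|$ and total length at most $1/4$. Let $C_n=I_n^3$ and $C_n'=I_n'\times I_n^2$. Remove from the unit cube the tubes

$$[0,1]\times I_n\times I_n,\qquad I_n\times[0,1]\times I_n,\qquad I_n'\times I_n\times[0,1],$$

restore all the $C_n$ and $C_n'$, and let $\pi$ be uniform on the result.

Write $A_i=A_i'+A_i''$, where $A_i'$ averages over the lines that run along a tube. Every other line keeps length at least $3/4$. Hence $A_i''$ has norm tending to 0, as $N\to\infty$, on functions supported by the small cubes with $n\ge N$. Products that use only the $A_i''$ and the tubes with $n<N$ have bounded kernels. So any sweep differs by a compact operator from the corresponding product of the $A_i'$. Now $A_2'A_3'=0$, whereas $A_2'A_1'A_3'1_{C_n'}=\tfrac12 1_{C_n}$. Thus $A_1A_2A_3$ is compact and $A_2A_1A_3$ is not.

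## 4. CONVEX REGIONS

In this section $\pi$ is uniform on a compact convex set $D$ with non-empty interior. Then $p_x$ is the gauge of $D-x$. A vector $u$ is an *outer normal* at $x\in\partial D$ if $u\cdot(y-x)\le0$ for all $y\in D$.

### 4.1. Compactness

**Definition 2.** A non-empty finite set of non-zero vectors $u_1,\dots,u_k$ is *balanced* if, for each component $i$, there are weights $w_{ij}>0$ with $\sum_jw_{ij}u_j(i)=0$.

For scalar components this says that each coordinate either vanishes throughout the set or takes both signs.

**Theorem 2.** The operator $F_s$ is compact if and only if no boundary point of $D$ has a balanced set of outer normals. In particular it is compact whenever $\partial D$ is differentiable.

**Proof.** Suppose that $u_1,\dots,u_k$ are balanced outer normals at $x$. Let $\phi(y)=\sum_ju_j\cdot(x-y)$, a sum of terms that are non-negative on $D$. The function $\sum_jw_{ij}u_j\cdot(x-y)$ is comparable with $\phi$ on $D$ and does not depend on $y(i)$. So one sweep multiplies $\phi$ by at most a constant $\lambda\ge1$.

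For $V_h=\{y\in D:\phi(y)\le h\}$ this gives $F_s1_{V_{\lambda h}}\ge1_{V_h}$. Contraction towards $x$ shows that $\pi(V_h)\ge\lambda^{-m}\pi(V_{\lambda h})>0$. Also $\pi(V_h)\to0$ as $h\to0$. The normalized indicators of $V_{\lambda h}$ therefore tend weakly to 0, while their images have norm at least $\lambda^{-m/2}$. Hence $F_s$ is not compact.

Conversely, suppose that $F_s$ is not compact. By theorem 1 there are $x_n\to x\in\partial D$ with $a(x_n)\le M$. Let $r_n$ be the distance from $x_n$ to $\partial D$, and put

$$Q_n=\{u:u\cdot(y-x_n)\le r_n\text{ for all }y\in D\}.$$

This convex set lies in the unit ball, contains a unit vector, and has support function $r_np_{x_n}$. A subsequence converges in the Hausdorff metric to a convex set $Q\ne\{0\}$ of outer normals at $x$.

The support function $h$ of $Q$ satisfies $h(v)\le Mh(-v)$ on each $E_i$. So the projection $Q(i)$ is contained in $-MQ(i)$, and the cone that it generates is a linear subspace. Choose finitely many non-zero $u_j\in Q$ whose projections generate this cone for every $i$. Each $-u_j(i)$ is then a non-negative combination of the $u_l(i)$. Adding these relations over $j$ shows that the set is balanced. ∎

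Take now two scalar components. A point has balanced normals exactly when it is a corner of the smallest axis-parallel rectangle containing $D$ and neither tangent ray there is parallel to an axis. There are at most two such corners, and if there are two they are opposite. If the tangent rays have absolute slopes $s_1<s_2$, put $\theta=\frac12\log(s_2/s_1)$.

**Corollary 3.** For a planar convex region, $r_e(F_s)$ is the largest value of $(\theta/\sinh\theta)^2$ over these corners, and is 0 if there are none.

**Proof.** Let $f(x)$ and $g(y)$ be the lengths of the vertical and horizontal chords. Then $r_e(F_s)=\|T\|_e^2$, where $T$ has kernel $1_D(x,y)/\sqrt{f(x)g(y)}$ with respect to Lebesgue measure. Remove small squares at the corners in question. By the proof of theorem 2, the rest of $\{a\le M\}$ stays away from $\partial D$. The truncation in (4) then shows that the remaining kernel is compact. The squares have disjoint projections and may be treated separately.

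Place a corner at the origin, with $D$ in the positive quadrant. Then $f(x)\sim(s_2-s_1)x$ and $g(y)\sim(s_1^{-1}-s_2^{-1})y$. Moreover $D$ lies in its tangent cone and, near the origin, contains any strictly narrower cone.

A non-negative kernel $k$ that is homogeneous of degree $-1$ has norm $\int_0^\infty k(1,t)t^{-1/2}dt$ on $L^2(0,\infty)$ (Hardy et al., 1952, theorem 319). By dilation, this is also its essential norm on any $L^2(0,\delta)$. Bounding our kernel above and below by such kernels, and shrinking the square, gives the value

$$\frac{\log(s_2/s_1)}{\{(s_2-s_1)(s_1^{-1}-s_2^{-1})\}^{1/2}}=\frac{\theta}{\sinh\theta}.\qquad∎$$

### 4.2. Condition (b)

Let all components be scalar, and let $\ell_i(z)$ be the length of the chord of $D$ through $z$ in direction $i$. The possible sweeps form the convex body $P=\{(x,y):z_0,\dots,z_d\in D\}\subset\mathbb R^{2d}$. The integral (1) becomes

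$$\int_P\prod_i\ell_i(z_i)^{-2}\,dx\,dy=\mathrm{vol}(D)\,E\prod_i\ell_i(z_i)^{-1}, \tag{6}$$

where the expectation is over a stationary sweep. For $J\subset\{1,\dots,d\}$, let $P_J$ be the set of sweeps with $\ell_i(z_i)=0$ for every $i\in J$. The empty set has dimension $-1$.

**Theorem 3.** For a polytope with scalar components, condition (b) holds if and only if $\dim P_J<2(d-|J|)$ for every non-empty $J$.

**Proof.** This is a power-counting argument. Each $\ell_i(z_i)$ is the minimum of finitely many affine functions that are non-negative on the polytope $P$. So (6) is finite if and only if $\int_P\prod_i\lambda_i^{-2}<\infty$ for every choice of one such function $\lambda_i$ for each $i$.

Fix a choice and subdivide $P$ barycentrically. A simplex of the subdivision corresponds to faces $\Phi_0\subset\dots\subset\Phi_{2d}=P$ with $\dim\Phi_j=j$. Let $t_0,\dots,t_{2d}$ be its barycentric coordinates, and let $\tau_j=t_j+\dots+t_{2d}$. On the simplex, $\lambda_i$ is comparable with $\tau_j$, where $\Phi_j$ is the first face on which $\lambda_i$ does not vanish identically.

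Substitute $\tau_j=r_1\cdots r_j$, with $0<r_j<1$. Including the Jacobian, the exponent of $r_j$ is $2d-j-2N_j$, where $N_j$ counts the $\lambda_i$ that vanish on $\Phi_{j-1}$. The integral is thus finite exactly when every proper face has codimension greater than twice the number of $\lambda_i$ vanishing on it. Since $P_J$ is the union, over all choices, of the faces $\{\lambda_i=0,\ i\in J\}$, this is the stated condition. ∎

**Remark 2.** Unlike compactness, condition (b) depends on the order even for convex regions. Let

$$D=\{0\le x(1),x(2)\le1,\ |x(1)-x(2)|\le x(3)\le2\}.$$

Here $\ell_3\ge1$, while $\ell_1$ and $\ell_2$ vanish exactly on the edge $x(3)=0$. In either order below, $P_{\{1\}}$ and $P_{\{2\}}$ have dimension at most 3. The set $P_{\{1,2\}}$ has dimension 2 for the order $1,2,3$ and dimension 1 for the order $1,3,2$. So condition (b) fails for the first order and holds for the second.

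**Theorem 4.** Let the components be scalar. If $d\le3$, condition (b) holds for every convex body with $C^2$ boundary. For each $d\ge4$ it fails for some convex body with $C^\infty$ boundary.

**Proof.** A convex body with $C^2$ boundary has the form $D=D_0+rB$, with $D_0$ convex and $r>0$. Let $D'$ be its projection along direction $i$. Over a point at distance $\delta$ from $\partial D'$, the chord has length at least $2\{r\min(\delta,r)\}^{1/2}$. Hence

$$\int_D\ell_i^{-2}=\int_{D'}\ell_i^{-1}<\infty. \tag{7}$$

The chords of a sweep cannot all be short. Suppose that they all have length at most $\epsilon$, so that $|z_i-z_0|\le d\epsilon$. The point $z_0$ lies in a ball of radius $r$ contained in $D$. For some $i$, the line through $z_0$ in direction $i$ passes within $r(1-1/d)^{1/2}$ of its centre. For small $\epsilon$ the parallel line through $z_i$ then has $\ell_i(z_i)\ge r/\sqrt d>\epsilon$, a contradiction.

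So one factor in the expectation (6) is always at most $1/\epsilon$. When $d\le3$, at most two factors remain. Each $z_i$ is uniform on $D$, so (7) and the Cauchy–Schwarz inequality make the expectation finite.

For $d\ge4$, let $\psi$ be smooth, convex and superlinear on $[0,\infty)$, with $\psi=0$ on $[0,1]$. Put

$$D=\big\{x:\{x(1)+x(2)+x(3)\}^2+\psi(|x|)\le x(d)\big\}.$$

This is a convex body. Its boundary is smooth because the defining convex function takes negative values. For a sweep starting near the origin with $x(d)=h$, the first three chords have length $2\sqrt h$, and the others are bounded above. The section of a fixed small neighbourhood at height $h$ has volume of order $\sqrt h$. Thus (6) is at least a positive multiple of $\int_0^\delta h^{1/2}h^{-3/2}\,dh=\infty$. ∎

## 5. EXAMPLES

### 5.1. Truncated Gaussian Distribution

A non-degenerate $N(0,\Sigma)$ target satisfies (S) by comment (i). A single linear constraint can change this. Take scalar components and restrict the distribution to $u\cdot x\le c$, where every $u_i\ne0$. We show that

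$$F_s\text{ is compact}\iff u_i(\Sigma u)_i\ge0\text{ for all }i. \tag{8}$$

Put $g=\Sigma^{-1}x$ and $\delta=c-u\cdot x$. Solving the quadratic in definition 1 gives, uniformly in $x$,

$$p_x(v)=\max(0,\ g\cdot v,\ u\cdot v/\delta)+O(|v|).$$

As $x$ leaves the compact subsets of $\Omega$, $N=\max(|g|,1/\delta)\to\infty$. Along a subsequence, $g/N\to\gamma$ and $1/(N\delta)\to\beta$, with $\max(|\gamma|,\beta)=1$. Then $p_x(v)/N\to\max(0,\gamma\cdot v,\beta u\cdot v)$.

If $a(x)$ stays bounded, the limits at opposite coordinate vectors are both zero or both positive. This forces $\beta>0$ and $\gamma_iu_i<0$ for every $i$. Hence $\delta\to0$, and $u^{\mathsf T}\Sigma\gamma=\lim u\cdot x/N=0$.

Conversely, given $\gamma$ with these two properties, choose $x_0$ with $u\cdot x_0=c$. The asymmetry stays bounded along $x_0+t\Sigma\gamma-u/t$ as $t\to\infty$.

Writing $\gamma_i=-w_iu_i$, we see that (S) fails exactly when $\sum_iw_iu_i(\Sigma u)_i=0$ for some positive weights. As $u^{\mathsf T}\Sigma u>0$, this proves (8). For instance, with unit variances, correlation $\rho$ and the constraint $x(1)\le2x(2)$, the operator is compact if and only if $\rho\le1/2$.

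### 5.2. Logistic Regression

The negative log-likelihood is $\sum_j\log\{1+\exp(-s_j\cdot x)\}$, where the $s_j$ are the signed covariate vectors. With a non-degenerate normal prior, comment (i) gives compactness for all data.

With a flat prior and a proper posterior, $U$ is within a constant of $g(x)=\sum_j\max(0,-s_j\cdot x)$. This is the gauge of the polytope $D=\{g\le1\}$. For the density proportional to $e^{-g}$, the asymmetry at $x$ equals that of the uniform distribution on $D$ at $x/\{1+g(x)\}$. By comment (iii) and theorems 1 and 2, $F_s$ is compact if and only if no boundary point of $D$ has balanced normals.

### 5.3. Horns

Let $\psi$ be a finite convex function on $\mathbb R^k$ with $e^{-\psi}$ integrable, and let $x_*$ minimize it. The two-component sampler for the uniform distribution on the horn $\{(x,y):0<y\le e^{-\psi(x)}\}$ is the simple slice sampler. The substitution $t=-\log y$ leaves the operator unchanged. It makes the target log-concave, with $U=t$ on $\{t\ge\psi(x)\}$.

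If $a_2\le M$, then $1/M\le t-\psi(x)\le M$. Comparing the directions $\pm(x-x_*)$ and using convexity, we then have $a_1\ge\{\psi(x)-\psi(x_*)\}/M$. Thus (S) holds, and every such horn has a compact forward operator. Condition (b) can nevertheless fail. For $\psi(x)=|x|$ on the line, the integral (1) equals $\int_0^\infty(1-e^{-t})t^{-1}\,dt=\infty$.

### 5.4. Murray's Data

This target is not log-concave, but lemma 3 applies. There are twelve bivariate normal cases with mean 0. Four are the complete cases $(\pm1,\pm1)$. In four others only the first variable is observed, and in the last four only the second, the observed values being $\pm2$. The prior is $|\Sigma|^{-3/2}$, and the two components are $\Sigma$ and the missing values $Z$.

For $t\ge1$, let $V_t$ be the set on which

- $\sigma_1\in[t,2t]$, $\sigma_2\in[1,2]$ and $|\rho|\le1/2$;
- the imputed first variables lie in $[t,2t]$, and the imputed second variables lie in $[-1,1]$.

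Divide the first variable by $t$, so that $V_t$ becomes a fixed product set. Given $\Sigma$ in this set, the rescaled missing values are independent normal variables. Their means are bounded, and their variances are bounded away from 0 and $\infty$.

Given $Z$ in this set, the rescaled $\Sigma$ is inverse Wishart with 12 degrees of freedom. Its scale matrix is bounded. It also dominates $\mathrm{diag}(0,4)+ww^{\mathsf T}$, where $w=(\xi,2)^{\mathsf T}$ and $\xi\in[1,2]$, so it ranges over a compact set of positive definite matrices.

Both updates therefore stay in $V_t$ with probability bounded below, while $\pi(V_t)\to0$. By lemma 3, no power of $F_s$ is compact, and condition (b) fails.

This corrects section 5.2 of Liu et al. (1995). The exponential factor used there to bound the integral gives no decay as a variance tends to infinity. The correction concerns condition (b) only, since a non-compact operator may still have a spectral gap.
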